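# Average-Case Hardness of Loading Shallow 2-Dimensional Networks, Assuming Noisy Parity Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow 1-dimensional networks can be loaded in constant expected time when the task is random. Cortex, which they were meant to model, is a 2-dimensional sheet, and there loading is NP-complete in the worst case. We ask whether randomness removes this difficulty, and show that in general it does not.

We construct sheets of constant depth, with fan-in 2 and short wires, and let a teacher with independent random node functions respond to uniformly random stimuli. Fitting these responses exactly, in the teacher's own architecture, is as hard as learning parity with noise. If that problem needs exponential time, loading an $n\times n$ sheet needs time $2^{\Omega(n/\log n)}$ on average, whereas $2^{O(n)}$ suffices in the worst case. Without any assumption, we also give a periodic sheet on which locally communicating processors need expected time $\Omega(n)$.

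## 1 Introduction

The loading problem of [Jud90] asks for node functions that make a given architecture reproduce given data. For shallow architectures its worst-case complexity depends on dimension: it is polynomial on a line and NP-complete on a planar grid [Jud88]. In [Jud92] Judd argued that the expected case is the more relevant one, and showed that on a line it takes constant parallel time. His proof uses the fact that constant outputs turn up at a fixed rate and cut the network into short pieces.

One might hope that a sheet is also easy on average. Suppose the data come from a teacher whose node functions are drawn independently. An adversary then controls only the wiring. A fixed fraction of the nodes are dead, and any intended computation is almost everywhere replaced by some other one. We show that the wiring alone can nevertheless carry a cryptographic problem.

Earlier hardness results for random networks leave the adversary more power, or restrict the learner. In [DV20] the weights are random but the input distribution may depend on them. In [DSV23a] the inputs are Gaussian but the weights are a small perturbation of adversarial ones. The bounds of [DGKP20, AAK21] need growing depth and apply to statistical query algorithms. On the positive side, random fully connected networks of constant depth can be learned to any constant accuracy [DSV23b]. Those papers concern prediction by any means. Ours concerns exact loading of the given architecture, and prediction is easy for our networks. We know of no earlier hardness result for loading that has constant depth, independent identically distributed node functions and uniform stimuli.

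Several tools are borrowed. Applebaum, Ishai and Kushilevitz [AIK10] laid out the decoding of random linear codes on a planar grid, with local rules chosen by the designer; this is the closest earlier work. Our way of hiding surplus randomness is related to [AIK08]. Encoding linear equations in the symmetries of twin vertices is due to Cai, Fürer and Immerman [CFI92]. Replication as a defence against random deletion appears in [RS15], and synchronization on grids is studied in [AMM+18].

## 2 Shallow 2-D Loading

### 2.1 Loading

An *architecture* is a directed acyclic graph whose sources are called *inputs* and whose other vertices are called *nodes*. Each node has an ordered pair of incoming wires, possibly from the same vertex. Nodes with no outgoing wire are *outputs*. An *assignment* gives each node one of the 16 Boolean functions of two arguments.

A *$c$-sheet of side $n$* is an architecture of depth at most $c$ placed in the cells of an $n\times n$ grid. There are at most $c$ vertices in a cell, and each wire stays in a cell or joins two *adjacent* cells, meaning cells that share a side. A *task* of size $t$ is a list of $t$ stimuli with their responses.

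**Shallow 2-D Loading:**
Instance: A $c$-sheet and a task.
Objective: Find an assignment that maps every stimulus to its response.

We call such an assignment a *student*. It may use all 16 functions, so our lower bounds also apply to algorithms with a smaller node function set.

A uniformly random task on a wide network is almost never loadable: somewhere two stimuli agree on everything an output sees while their responses differ. We consider two ways of removing this obstacle.

The main one is to use a teacher. A *prior* $\nu$ is a distribution on the 16 functions that is unchanged by exchanging the arguments or complementing the value, and that gives each of the 14 linearly separable functions probability at least some $\nu_0>0$. Examples are the uniform distribution on all 16, the uniform distribution on the 14, and a threshold unit with independent standard Gaussian weights and bias. A *teacher* is an assignment drawn from $\nu$ independently at each node. A *taught task* consists of independent uniform stimuli and a teacher's responses to them.

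The other way keeps the responses random. A task is *separated* if each node wired to two inputs sees a different pair of bits in each stimulus. A *random separated task* is uniform among these.

### 2.2 Model of Computation

Theorems 1 and 3 concern randomized serial algorithms that see the whole instance. A draw from a fixed finite distribution counts as one step.

Theorem 2 concerns a generous version of the parallel machine of [Jud92]. Each cell has a processor, which knows the architecture and sees the task within a fixed distance. In one step it exchanges messages of any length with its neighbours. Computation is free and random bits may be shared. A processor *finishes* when it commits to the functions of the nodes in its cell. It may go on relaying messages afterwards.

### 2.3 Question and Approach

All arithmetic on bits is modulo 2. Our source of hardness is learning parity with noise [BFKL93], also known as decoding a random linear code.

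**LPN$(k,m,\eta)$:**
Instance: A uniform binary $m\times k$ matrix $A_0$ and the vector $A_0s_0+e$, where $s_0$ is uniform and the bits of $e$ are independently 1 with probability $\eta$.
Objective: Find $s_0$.

**Theorem 1** *For every prior there are constants $c$, $C$ and $\eta\in(0,\frac12)$ with the following property. Let $k\ge4$, and let $h$ be a power of two with $\log_2k\le h\le k$. There is a distribution on $c$-sheets of side $n=\Theta(kh)$, samplable in polynomial time, such that for every $t\ge64$:*

*If an algorithm running in time $\tau$ loads a taught task of size $t$ into such a sheet with probability $\varepsilon$, then LPN$(k,Ck,\eta)$ can be solved in time $\tau+\mathrm{poly}(k,t)$ with probability at least $\varepsilon-O(2^{-h/2})$.*

Let $t$ be anything from 64 to a polynomial in $k$. There are two consequences.

- The standard assumption is that polynomial-time algorithms solve constant-noise LPN with only negligible probability. Taking $h=\Theta(\log^2k)$, the same is then true of loading.
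- With $O(k)$ equations, all known algorithms for LPN take exponential time. Assume that this is necessary for constant success probability. Taking $h=\Theta(\log k)$, loading with constant probability then needs time $2^{\Omega(n/\log n)}$.

The second bound is within a logarithm, in the exponent, of the worst case. The nodes that affect one output span at most $2c+1$ columns. So the path-finding method of [Jud92], applied to assignments on windows of that many columns, loads every loadable task in time $2^{O(n)}t$.

The next result needs no assumption.

**Theorem 2** *For every prior there is a periodic sheet of depth 3 with the following property. For every $t\ge64$, if a parallel algorithm loads a taught task on its $n\times n$ portion with probability at least $3/4$, then the expected finishing time, averaged over the processors, is $\Omega(n)$.*

Random responses are hard as well.

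**Theorem 3** *For some $c$ there is a family of $c$-sheets of depth 2 on which every separated task of size 3 is loadable with linearly separable functions. Unless NP = RP, no polynomial-time algorithm loads a random separated task of size 3 with probability at least $1/2$ on every member of the family.*

The proof of Theorem 1 stores a bit in the order of two interchangeable nodes. Wiring that is symmetric under a set of such exchanges reveals nothing about which of them were made, whatever functions the teacher draws. On the rare occasions when the teacher draws the right functions, the same wiring forces a linear equation on the student. We can therefore replicate it until the equations percolate, and give nothing away. A few asymmetric gadgets then supply noisy observations of the hidden bits.

## 3 Orientation Finding

### 3.1 Sites and Gadgets

A *site* $u$ consists of two private inputs and two nodes $U_0,U_1$, both reading those inputs in the same order. There are two kinds of symmetric gadget.

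A *link* on sites $u,v$ has nodes $M_j$ reading $(U_j,V_j)$ for $j=0,1$. It has two outputs, each reading $(M_0,M_1)$.

A *parity gadget* on sites $u,v,w$ has, for each pair of bits $i,j$, a node reading $(U_i,V_j)$ and a node $M_{ij}$ reading that node and $W_{i+j}$. Above these are four separate trees. Each has a node reading $(M_{00},M_{01})$, a node reading $(M_{10},M_{11})$, and an output reading these two.

Let $x$ give a bit $x_u$ to each site. It *satisfies* a link if $x_u=x_v$, and a parity gadget if $x_u+x_v+x_w=0$.

**Lemma 4** *In an architecture made of sites, links and parity gadgets, each $x$ determines a map $\psi_x$ on assignments that preserves the distribution of the teacher. The node $U_{j+x_u}$ computes under $\psi_xT$ what $U_j$ computes under $T$. The outputs of every gadget satisfied by $x$ are unchanged.*

**Proof**: Move the function of $U_j$ to $U_{j+x_u}$. In a satisfied link, move the function of $M_j$ to $M_{j+x_u}$, and exchange the arguments of the outputs if $x_u=1$.

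In a satisfied parity gadget, move the functions of the two nodes indexed $(i,j)$ to those indexed $(i+x_u,j+x_v)$. These read $U_{i+x_u}$, $V_{j+x_v}$ and $W_{i+j+x_w}$, as required. In each tree, exchange the arguments of the two lower nodes if $x_v=1$. If $x_u=1$, exchange the functions of these two nodes, and also the arguments of the output.

Leave unsatisfied gadgets alone. We have only permuted functions and exchanged arguments, so the distribution is preserved. □

Now fix an assignment $S$ and a list of stimuli, and number the first 64 stimuli from 0 to 63. An input has *pattern* $j\in\{1,\dots,6\}$ if on each of these stimuli it equals the $j^{\text{th}}$ binary digit of the number.

A site is *clean of type* $j\in\{1,2,3\}$ if its inputs have patterns $2j-1$ and $2j$, and $S$ makes its two nodes copy the two inputs, in either order. We write $u_i$ for the input that $U_i$ copies. On clean sites of different types, every combination of input values occurs.

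A student has *orientation* $x$ at a clean site if its $U_i$ computes $u_{i+x}$ or the complement, for both $i$. A student need not have an orientation, but it has at most one.

A link is *tuned* if $S$ gives AND to $M_0$ and $M_1$ and makes the outputs copy them. A parity gadget is *tuned* if $S$ makes its four outputs copy

$$M_{00}=U_0V_0W_0,\qquad M_{01}=V_1,\qquad M_{10}=W_1,\qquad M_{11}=U_1.$$

Only AND and projections are needed, so both events have positive probability.

**Lemma 5** *Suppose a student reproduces the responses of $S$ on a tuned gadget whose sites are clean and of different types.*

*(a) If the gadget is a link, the student has orientations at both sites, and they are equal.*

*(b) If it is a parity gadget and the student has orientations at all three sites, they sum to 0.*

**Proof**: (a) The responses $P_0=u_0v_0$ and $P_1=u_1v_1$ take all four pairs of values. So the student's map from $(M_0,M_1)$ to the outputs is a bijection. Up to complements, its $M_0$ and $M_1$ are therefore two different members of $\{P_0,P_1,P_0+P_1\}$.

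Write these functions as $4\times4$ tables with rows indexed by $(u_0,u_1)$. The table of $M_j$ has at most two different rows, since it depends on the row only through $U_j$. The table of $P_0+P_1$ has four. Hence there is an $x$ such that $M_j$ is $P_{j+x}$, up to complement, for both $j$. Two rows of this table differ whenever $u_{j+x}$ differs, so $U_j$ is $u_{j+x}$ or its complement. The same argument on columns applies to $V_j$.

(b) The responses $(u_0v_0w_0,v_1,w_1,u_1)$ take all 16 values, so the student's four bits $M_{ij}$ are a bijective function of them. Set $u_1=v_1=w_1=0$. The responses now take two values, so some $M_{ij}$ equals $u_0v_0w_0$ or its complement there. This node sees only $u_{i+x_u}$, $v_{j+x_v}$ and $w_{i+j+x_w}$. Therefore $i=x_u$, $j=x_v$ and $i+j=x_w$. □

### 3.2 Clauses

The third gadget is asymmetric. A *clause* on sites $u,v$ has a private input $z$ and three *branches*, indexed by $r=(r',r'')\in\{00,01,10\}$.

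Branch $r$ has four nodes. The first two both read $(U_{r'},V_{r''})$, the third reads $z$ and the second, and the fourth reads the first and third. With the functions AND, OR, AND, OR, it computes the majority of $z$, $U_{r'}$ and $V_{r''}$.

Each branch is followed by a *chain*, in which every node takes both wires from its predecessor. The chains of branches 00 and 01 have $L$ nodes, and that of branch 10 has $2L$. The constant $L$ is fixed in Section 4. A *joining node* reads the ends of the two short chains. The single output reads the joining node and the end of the long chain.

**Lemma 6** *Let $u,v$ be clean of types 1 and 2, and let $z$ have pattern 5. Suppose a student has orientations $x_u,x_v$ and makes the clause compute $\mathrm{maj}(z,u_{y'},v_{y''})$ or its complement. Then $(x_u,x_v)+(y',y'')\ne(1,1)$.*

**Proof**: Suppose otherwise. Up to complements, the student's $U_1$ is then $a=u_{y'}$ and its $V_1$ is $b=v_{y''}$. Fix the other input of each site, which fixes $U_0$ and $V_0$. The joining node does not see $a$, and the long chain does not see $b$. So the output has the form $g(\beta_z(b),\alpha_z(a))$.

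For each $z$ the majority depends on both $a$ and $b$, so $\alpha_z$ and $\beta_z$ are bijections. The number of pairs $(a,b)$ with output 1 thus equals the number of ones in the table of $g$, whatever $z$ is. But for the majority or its complement this number is 1 for one value of $z$ and 3 for the other. □

### 3.3 Plans

A *plan* is a rectangular array of *rooms*, at least two in each direction, with at most three variables in each room. It has equations $x=x'$ between variables in the same or adjacent rooms, and equations $x+x'+x''=0$ among the three variables of a room.

The *body* of a plan is the following architecture, where $Q$ is a constant. Each room becomes an $h\times h$ square of cells. Each variable gets a *block* of $Q$ sites in every cell of its room. We put $Q$ links on every pair of sites that lie in the same or adjacent cells and belong to the same variable or to two equated variables. For each three-term equation we put $Q$ parity gadgets on every triple of sites that lie in one cell and belong one to each of its variables. A gadget is placed in the cell of one of its sites.

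Draw $S$ from the prior, together with uniform stimuli. A cell is *good* if

- each of its blocks contains a clean site of each type, and
- every pair or triple of sites that carries gadgets and meets the cell carries a tuned gadget.

These are $O(Q^3)$ requirements, each failing with probability exponentially small in $Q$. Fix $Q$ so that a cell is bad with probability at most $1600^{-2}$. Cells of which no two are adjacent share no site or gadget, so their states are independent.

A *crossing* of a rectangle is a path of adjacent good cells in it that joins two opposite sides. If a square has crossings in both directions, each horizontal one meets each vertical one. All of them then lie in one connected component of the good cells of the square, which we call its *core*. The next lemma is a standard percolation estimate.

**Lemma 7** *(a) A $2j\times j$ rectangle has a lengthwise crossing with probability at least $1-100^{-j}$.*

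*(b) If $h\ge2$ is a power of two, then with probability at least $0.97$ an $h\times h$ square has a core containing a given corner.*

**Proof**: (a) If there is no such crossing, then by planar duality [Kes82] the two long sides are joined by a self-avoiding path of bad cells, with diagonal steps allowed. There are at most $2j\cdot8^{j-1}\le16^j$ choices for its first $j$ cells. At least half of these cells have the same checkerboard colour, so all $j$ are bad with probability at most $1600^{-j}$.

(b) For $j=1,2,4,\dots,h/2$, take the $2j\times j$ and $j\times2j$ rectangles of the square that contain the corner. All have lengthwise crossings with probability at least $1-2/99$. The crossings for $j=1$ contain the corner. Each crossing meets the perpendicular one of the next size, and the last two cross the whole square. □

**Lemma 8** *Consider the students that reproduce the responses of $S$ on the body of a plan with $N$ rooms.*

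*(a) Along a path of good cells in a room, such a student has one and the same orientation at all clean sites of a given variable.*

*(b) With probability at least $1-2N\cdot100^{-h}$, every room has a core, and the orientations of every such student on the cores solve the equations of the plan.*

**Proof**: (a) In a block of a good cell, clean sites of different types have equal orientations by Lemma 5(a). Two of the same type are compared through a site of another type. Blocks in adjacent good cells are compared through sites of types 1 and 2.

(b) With the stated probability, every rectangle formed by two adjacent rooms has a lengthwise crossing. Every room then has a core. For an equation within a room, apply Lemma 5 to clean sites of different types in a cell of the core. For an equation between two rooms, follow the crossing of their union. It meets both cores, and the argument of (a) applies at each step, including steps from one room to the other. □

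## 4 Proof of Theorem 1

### 4.1 The Sheets

We first fix the constants. Under a teacher, the chains, joining node and output of a clause compute some function of the three branch values. This function is independent of the functions in the branches. The *class* of the clause is

- *silent* if this function is constant,
- *single* if it depends on exactly one branch, called the *live* branch, and
- *leaky* otherwise.

A single clause outputs its live branch plus a bit. Given which branch is live, this bit is fair, because the prior of the output node is unchanged by complementing.

Let $p_r$ be the probability that the clause is single with live branch $r$, and put $p=p_{00}+p_{01}+p_{10}$. Let $\theta\in(0,1)$ be the prior probability that $f(0,0)\ne f(1,1)$. A chain of length $L$ is non-constant with probability $\theta^L$, and the last two nodes are given projections with probability at least $\nu_0^2$. Hence

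$$p_{00}=p_{01}\ge\nu_0^2\theta^L,\qquad 0<p_{10}\le\theta^{2L},\qquad \Pr[\text{leaky}]\le3\theta^{2L}.$$

Put $\gamma=\frac12Q^{-2}2^{-64}\nu_0^4$, which does not depend on $L$. Choose $L$ with $\theta^L\le\gamma\nu_0^2/1000$, and set

$$\eta=p_{10}/p,\qquad C=\lceil 40/(\gamma p)\rceil,\qquad m=Ck.$$

Then $0<\eta<\frac12$. In a single clause, the first bit $r'$ of the live branch is 1 with probability $\eta$. The second bit $r''$ is fair if $r'=0$, and is 0 if $r'=1$.

Call a clause *exceptional* if it is leaky or has live branch 10. The expected number of exceptional clauses among $m$ is at most

$$\frac{41k}{\gamma p}\cdot4\theta^{2L}\le\frac{82k\,\theta^L}{\gamma\nu_0^2}\le\frac k{12}.$$

By the Chernoff bound,

$$\Pr[\text{more than }k/2\text{ of them are exceptional}]\le(e/6)^{k/2}\le2^{-k/2}.\tag{1}$$

To draw a sheet, choose independent uniform binary $m\times2k$ matrices $A$ and $B$, and form a plan with $m$ rows. Row $i$ consists of a start room, one room for each entry $A_{ij}$, a middle room, one room for each entry $B_{ij}$, and another start room. The middle room has two variables. Every other room has three, called *copy*, *in* and *out*. The equations are these.

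- In a start room, *in* = *copy* and *out* = *in* + *copy*, so that *out* = 0.
- In the room of a matrix entry, *out* = *in* + *copy* if the entry is 1, and *out* = *in* otherwise.
- The *copy* variables of vertically adjacent matrix rooms are equal.
- Moving toward the middle, each *out* equals the next *in*. The two middle variables equal the *out* variables on their left and right respectively.

In every solution the *copy* variables of the matrix rooms spell two vectors $\sigma,\sigma'\in\{0,1\}^{2k}$, and the middle variables of row $i$ are $((A\sigma)_i,(B\sigma')_i)$. Every pair $\sigma,\sigma'$ arises from some solution.

The sheet is the body of this plan together with $m$ clauses. Clause $i$ lies in the lower left cell of the middle room of row $i$. Its two sites are chosen uniformly and independently, one from each of the two blocks there. This is a $c$-sheet of side $\Theta(kh)$, with $c$ depending only on the prior.

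### 4.2 Forging a Task

A *record* is produced as follows. Draw $A$ and $B$, and uniform secrets $s,s'\in\{0,1\}^{2k}$. Put $d_i=((As)_i,(Bs')_i)$. Independently for each row, draw a class with the probabilities above, and a live branch $r_i$ if the class is single. Set

$$y_i=(y_i',y_i'')=\begin{cases}d_i+r_i&\text{if row }i\text{ is single,}\\ d_i&\text{if it is leaky,}\\ 00&\text{if it is silent.}\end{cases}$$

The record consists of $A$, $B$, the classes and the $y_i$. It does not include $s$, $s'$ or the $r_i$.

Given a record, the *forger* builds the sheet for $A,B$. It draws $t$ uniform stimuli and an assignment $S$ on the body from the prior. The responses on the body are those of $S$. For clause $i$, on sites $u,v$, it uses the values of the site nodes under $S$ in the following way.

- If the row is single, it draws the four functions of one branch from the prior, and a fair bit $b$. With $F$ the function of that branch, the response is $F(z,U_{y_i'},V_{y_i''})+b$.
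- Otherwise it draws all functions of the clause from the prior conditioned on the class. It evaluates the clause with $U_{j+y_i'}$ and $V_{j+y_i''}$ in place of $U_j$ and $V_j$.

**Lemma 9** *The forged sheet and task have exactly the distribution of a sheet from Section 4.1 with a taught task.*

**Proof**: Fix the sheet and the secrets. Take a solution of the plan that spells $s,s'$, and let $x_u$ be the value of the variable to which site $u$ belongs. Then $x$ satisfies every gadget of the body, and its values at the sites of clause $i$ are $d_i$.

Let $T$ be a teacher on the whole sheet. Obtain $S$ by applying $\psi_x$ to the body of $T$, and read the classes and live branches off the clauses of $T$. For a single clause, let $F$ be the function of the live branch and $b$ the added bit. For any other clause, use the functions that $T$ gives it.

These objects have the distribution that the record and the forger prescribe. By Lemma 4, $S$ is distributed according to the prior, and it is independent of the clauses. In a single clause, $F$ and $b$ have the prescribed joint distribution whichever branch is live.

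With these choices the forger's responses are those of $T$. On the body this is Lemma 4. On the clauses it holds because $U_j$ under $T$ equals $U_{j+x_u}$ under $S$, and because a silent clause ignores its sites. □

### 4.3 Reading the Secret

The forger knows $S$ and the stimuli, so it can find the clean sites and the cores. Given a student, it reads off the orientations on the cores. It returns the vector $\sigma$ spelled by the *copy* variables on the side of $A$.

**Lemma 10** *With probability at least $1-O(k^2100^{-h})-2^{-k}$, every student for the forged task yields $\sigma=s$.*

**Proof**: There are $O(k^2)$ rooms. By Lemma 8, except with probability $O(k^2100^{-h})$, the orientations of every student solve the plan and so spell some $\sigma,\sigma'$. Put $\delta=\sigma+s$ and $\delta'=\sigma'+s'$.

Call a single row *effective* if

1. its middle room has a core containing the cell of the clause,
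2. the two sites of the clause are clean, of types 1 and 2,
3. the input $z$ has pattern 5, and
4. $F$ is the majority function.

For an effective row, Lemma 6 gives $((A\sigma)_i,(B\sigma')_i)+y_i\ne11$. That is,

$$((A\delta)_i,(B\delta')_i)+r_i\ne11.\tag{2}$$

It remains to show that, except with probability $2^{-k}$, every pair $(\delta,\delta')$ with $\delta\ne0$ violates (2) in some effective row.

Condition on $A$, $B$, the classes and the $r_i$. For a single row, condition 1 has probability at least $0.97$. It implies that the cell is good, so the random choice of sites then meets condition 2 with probability at least $Q^{-2}$. Conditions 3 and 4 are independent of these, and have probabilities $2^{-64}$ and at least $\nu_0^4$. So the row is effective with probability at least $\gamma$. Different middle rooms share no site or gadget, so these events are conditionally independent.

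Now fix $(\delta,\delta')$ with $\delta\ne0$, and consider the randomness on which we conditioned. If $\delta'\ne0$, then $((A\delta)_i,(B\delta')_i)$ is uniform, and a single row violates (2) with probability $1/4$. If $\delta'=0$, it violates (2) when $r_i=01$ and $(A\delta)_i=1$, which has probability $(1-\eta)/4\ge1/8$. The rows are independent. Hence the probability that no effective row violates (2) is at most

$$(1-\gamma p/8)^m\le e^{-5k}.$$

There are fewer than $2^{4k}$ pairs, and $2^{4k}e^{-5k}\le2^{-k}$. □

### 4.4 From Noisy Parity to Records

The first bits $y_i'$ of the single rows are noisy parities of $s$. We must also supply the noiseless leaky rows, and the second bits, which are correlated with the noise.

**Lemma 11** *From an instance of LPN$(k,m,\eta)$ one can produce in polynomial time a simulated record, with an associated vector $s$ from which $s_0$ can be computed. The joint distribution of this record and $s$ is within total variation distance $O(2^{-k/2})$ of the one in Section 4.2.*

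**Proof**: Draw the classes, and give up if more than $k$ rows are leaky. Draw a uniform $s_1\in\{0,1\}^k$ and a uniform invertible $2k\times2k$ matrix $G$. Form a matrix $\tilde A$ as follows. Its leaky rows are distinct unit vectors supported on the last $k$ coordinates. Each other row is the corresponding row of $A_0$ followed by $k$ fresh uniform bits. Put

$$A=\tilde AG^{-1},\qquad s=G\begin{pmatrix}s_0\\ s_1\end{pmatrix}.$$

Knowing $s_1$, we can compute $(As)_i$ for the leaky rows and $(As)_i+e_i$ for the single rows. Use these as the $y_i'$. Choose $B$, and the $y_i''$ of the non-silent rows, uniformly and independently. Clearly $G^{-1}s$ reveals $s_0$.

On single rows the $e_i$ have the same distribution as the $r_i'$. Identify them, and condition on them and on the classes. By (1) we may assume that at most $k/2$ rows are exceptional.

In the simulation, $s$ is uniform and independent of $A$. The rows of $A$ are independent and uniform, except that the leaky rows are conditioned to be linearly independent. At most $k/2$ uniform vectors of length $2k$ are linearly dependent with probability at most $2^{-3k/2}$. This bounds the error in the distribution of $s$, $A$ and the $y_i'$.

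In a true record, $y_i''$ is masked by the fair bit $r_i''$ on each single row that is not exceptional. On exceptional rows $y_i''=(Bs')_i$. Given $B$, these last bits are independent and fair whenever the exceptional rows of $B$ are linearly independent. So, up to a further error of $2^{-3k/2}$, the matrix $B$ and the second bits are uniform and independent of everything else, as in the simulation. □

**Proof** of theorem 1: On a true record, run the forger and then the loading algorithm. By Lemma 9 it returns a student with probability $\varepsilon$. By Lemma 10 we then obtain $s$ with probability at least $\varepsilon-O(k^2100^{-h})-2^{-k}$. Using the record of Lemma 11 instead costs a further $O(2^{-k/2})$ and yields $s_0$. Since $\log_2k\le h\le k$, each error term is $O(2^{-h/2})$. All steps other than loading take time $\mathrm{poly}(k,t)$. □

## 5 Periodic Sheets and Random Responses

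**Proof** of theorem 2: Put one block in each cell, and $Q$ links on each pair of sites in the same or adjacent cells. Place each link in the left or lower of its cells. This sheet is periodic and has depth 3. It is a single room with a single variable, so Lemmas 7 and 8(a) apply, with the teacher in the role of $S$.

Let $n$ be large, and let $h$ be the largest power of two not exceeding $n/2$. Take any $h\times h$ square, with lower left corner $a$ and upper right corner $b$. Let $Z$ be the event that the algorithm succeeds, that $a$ and $b$ both lie in the core of the square, and that both their processors finish by time $h/4$.

Set $x_u=1$ exactly for the sites to the left of the vertical line that bisects the square. Run the algorithm for a teacher $T$ and for $T'=\psi_xT$, with the same stimuli and random bits. The two tasks differ only on links that cross the line. So the processors at $a$ and $b$ behave identically in the two runs up to time $h/4$.

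Suppose $Z$ held in both runs. The two students would then have the same functions at $a$ and at $b$, and the same sites are clean for $T$ and $T'$. By Lemma 8(a), the orientations at $a$ and $b$ would agree when measured against $T$, and also when measured against $T'$. But passing from $T$ to $T'$ reverses the orientation at $a$ and preserves it at $b$.

So $Z$ holds in at most one of the runs. They have the same distribution, and therefore $\Pr[Z]\le1/2$. With probability at least $3/4-0.06-1/2=0.19$, one of the two processors thus takes longer than $h/4>n/16$. There are at least $n^2/4$ such squares, and each cell serves as $a$ or $b$ for at most two of them. Summing over the squares gives the bound. □

**Proof** of theorem 3: Given a graph on $N\ge2$ vertices, take $N\times N$ rooms whose side $h$ is a power of two with $N\le h<2N$. Room $(i,j)$ has one variable for vertex $i$ and another for vertex $j$. The first variables are equated along rows, and the second along columns. The two variables of room $(i,j)$ are equated if $i=j$, and are required to differ if $ij$ is an edge. The solutions with three colours are the proper 3-colourings of the graph.

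Give each variable one first-layer node in every cell of its room. Every first-layer node reads two private inputs. A *test* on two first-layer nodes consists of $Q$ outputs that read both.

Where two variables must differ, put a test on their nodes in every cell. Where two nodes in the same or adjacent cells belong to the same variable or to equated variables, add two auxiliary first-layer nodes. Put tests on all pairs among these four nodes except the original pair. The family consists of the sheets built from 3-colourable graphs.

On three stimuli, a first-layer node is either constant or singles out one stimulus, which we call its colour. In a separated task each colour can be obtained with a linearly separable function. Two nodes of different colours send the stimuli to three different corners of the unit square, where any responses are linearly separable. A 3-colouring extends to the auxiliary nodes, and so it loads every separated task.

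Conversely, the responses of a test distinguish all three stimuli with probability at least $1-3\cdot2^{-Q}$. A student must then give its two nodes different colours. The five tests of an equality, if all are of this kind, force the original pair to have the same colour.

Call a cell good if all tests of the equalities and inequalities involving its variables' nodes are of this kind. For large $Q$, the proofs of Lemmas 7 and 8(b) apply with colours in place of orientations. With probability at least $1-2N^2100^{-h}>0.9$, the colours of every student on the cores give a proper 3-colouring. The supposed algorithm would thus find a 3-colouring of any 3-colourable graph with probability at least $0.4$, and NP = RP would follow. □

## 6 Conclusions

Constant-time loading does not extend from the line to the sheet. On a line, the argument of [Jud92] applies to taught tasks too, since a run of constant outputs separates what lies on its two sides. On a sheet the constraints go around such runs. Nor does more data help: the measured distances in [Jud92] fall once the task is large, but the bound of Theorem 2 holds for every $t\ge64$.

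Some cryptographic assumption is needed for the hardness of taught tasks. Inverting the map from a sheet, teacher and stimuli to the loading instance would solve the instance, so hardness implies that one-way functions exist.

The results have limits. The wiring is specially designed and the constants are enormous. The sheets of Theorem 1 are not periodic. They can, however, all be obtained by ignoring some outputs of one periodic sheet, which has three blocks per cell and every possible gadget among them. We have not treated nodes with real-valued outputs, or the uniform distribution on all loadable tasks used in the experiments of [Jud92].

It is also essential that the student have no spare nodes. Cut any sheet into $r\times r$ tiles, and give the outputs of each tile private copies of the nodes they depend on. This adds $O(n^2/r)$ nodes, after which the parallel machine loads every task that was loadable before in $O(r)$ steps. For the sheets of Theorem 1, enlarging the student by an arbitrarily small fixed fraction thus turns a problem as hard as noisy parity into one that takes constant parallel time.

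## References

[AAK21] N. Agarwal, P. Awasthi, and S. Kale. A deep conditioning treatment of neural networks. In *Algorithmic Learning Theory*, 2021.

[AIK08] B. Applebaum, Y. Ishai, and E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. *Computational Complexity*, 17, 2008.

[AIK10] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography by cellular automata or how fast can complexity emerge in nature? In *Innovations in Computer Science*, 2010.

[AMM+18] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 1, 2018.

[BFKL93] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

[CFI92] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

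[DGKP20] A. Das, S. Gollapudi, R. Kumar, and R. Panigrahy. On the learnability of random deep networks. In *Symposium on Discrete Algorithms*, 2020.

[DSV23a] A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426, 2023.

[DSV23b] A. Daniely, N. Srebro, and G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023.

[DV20] A. Daniely and G. Vardi. Hardness of learning neural networks with natural weights. arXiv:2006.03177, 2020.

[Jud88] J. S. Judd. On the complexity of loading shallow neural networks. *Journal of Complexity*, 4, 1988.

[Jud90] J. S. Judd. *Neural Network Design and the Complexity of Learning.* MIT Press, 1990.

[Jud92] S. Judd. Constant-time loading of shallow 1-dimensional networks. In *Advances in Neural Information Processing Systems 4*, 1992.

[Kes82] H. Kesten. *Percolation Theory for Mathematicians.* Birkhäuser, 1982.

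[RS15] D. Reichman and I. Shinkar. On percolation and NP-hardness. arXiv:1508.02071, 2015.
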